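# Sharp Diffusion Bounds for Adagrad in Underdetermined Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

When a linear system $A\mathbf x=\mathbf b$ has $n$ equations and $d>n$ unknowns, the optimizer decides which solution is returned. Rambidis observed that Adagrad with a small step size returns diffuse solutions that resemble the one of minimum $\ell_\infty$-norm. We determine how far this resemblance goes for full-batch Adagrad started at zero.

For every $A$ of full row rank, every $\mathbf b$, every perturbation parameter $\epsilon>0$ and every step size $\eta$ below an explicit threshold, Adagrad solves the minimum $\ell_\infty$-norm problem within a factor $10\kappa\log\big(5\|\mathbf b\|^2/(\eta\sqrt\epsilon)\big)$. Here $\kappa$ is an $\ell_1$ condition number of $A$. We construct systems that attain this factor up to a constant, and we prove a second, coordinatewise bound that is independent of $\eta$ and $\epsilon$. For Gaussian matrices with $n/d$ bounded away from one, suitable hyperparameters give a factor $O(\log d)$ for all labels at once, whereas every solver that is linear in the labels loses $\Omega(\sqrt n)$ on some label.

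We then study generalization from noiseless data. On Gaussian data with a sufficiently sparse teacher, the small-step Adagrad solution predicts worse than zero. For interpolation by random spike functions on the circle, in the infinite-width limit, Adagrad with $\epsilon=0$ and any fixed step size recovers positive Lipschitz targets at the optimal rate $1/n$ up to logarithms. In the same limit the gradient descent interpolant tends to zero.

# Chapter 1. Introduction

An overparameterized model can fit its training data in many ways, and its behaviour on new data depends on which fit the optimizer selects. For gradient descent on least squares the selection is known: from the origin, it finds the solution of minimum $\ell_2$-norm. For Adagrad [7, 17] no such description is available. Its preconditioner records the whole history of the run, and its solution is a nonlinear function of the labels.

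The thesis of Rambidis [22] suggests where to look. In its experiments, small-step Adagrad spreads the weight across coordinates almost as evenly as the minimum $\ell_\infty$-norm solution does. The thesis proves that the iterates converge and compares the early updates with those of gradient descent, but it leaves the nature of the limit open. It also finds experimentally that Adagrad outperforms gradient descent when a function is interpolated by random spikes.

This paper addresses both observations. Let $\rho$ be the smallest $\ell_\infty$ bound that any solver can guarantee, for the given matrix, over all labels of length $\|\mathbf b\|$. Our main theorem shows that, for step sizes that are small in the sense of Definition 3.1.1, coordinate $i$ travels a total distance of at most

$$
\rho\cdot\min\Big\{10\log\frac{5\|\mathbf b\|^2}{\eta\sqrt\epsilon},\ \ 75\log\frac{e\kappa}{\sigma_i}\Big\},
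$$

where $\sigma_i$ is the absolute cosine between the $i$-th column and $\mathbf b$. No randomness or structure is assumed. Thus, on every matrix, Adagrad is a minimax $\ell_\infty$ solver up to a logarithm. We also show that this logarithm cannot be reduced in general.

## 1.1 Outline

Chapter 2 reviews earlier work, and Chapter 3 fixes the setting. Chapter 4 begins with linear solvers, proves the main result (Theorem 4.3.2), and ends with the matching lower bound (Theorem 4.5.1). Chapter 5 treats generalization, first for sparse teachers (Theorem 5.1.1) and then for spike interpolation (Theorem 5.3.2). The latter concerns fixed step sizes at large width, a different regime from that of Chapter 4. Chapter 6 lists what remains open.

# Chapter 2. Related Works

### Implicit Bias of Adaptive Methods

The closest result is that of Wilson et al. [27]. If $A\,\mathrm{sign}(A^\top\mathbf b)$ happens to be a multiple of $\mathbf b$, then Adagrad converges to a multiple of $\mathrm{sign}(A^\top\mathbf b)$. They use this to build a data set on which it generalizes badly. Our main theorem needs no such coincidence, and our example of poor generalization uses ordinary Gaussian data.

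Shah et al. [23] decompose adaptive iterates into parts inside and outside the row space of the data. Vaswani et al. [25] show that full-matrix Adagrad finds the minimum $\ell_2$-norm solution, while the diagonal method need not. Gunasekar et al. [13] show that even steepest descent in a fixed norm need not minimize that norm in regression. Ghane, Akhtiamov and Hassibi [11] bound the distance to the gradient descent solution for nonlinear preconditioners without memory. Oymak and Soltanolkotabi [20] prove that gradient descent follows a short path in $\ell_2$, and our theorem can be read as an $\ell_\infty$ counterpart for Adagrad.

An $\ell_\infty$ bias is known for AdamW, where it comes from weight decay [28], and for Adam on separable classification problems [29]. In the latter setting Adagrad maximizes a weighted Euclidean margin [21].

### Analysis of Adagrad

The regret bound of Duchi et al. [7] contains the largest $\ell_\infty$ distance from the iterates to a solution, which it does not itself control without projection. Liu et al. [15] give convergence rates on unbounded domains. Two elementary tools that we use are standard in this literature: the logarithmic bound on the sum of squared normalized gradients [6, 26], and the Cauchy–Schwarz comparison between the accumulators and the $\ell_1$-norm of the gradient [14].

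### Diffuse Representations and Interpolation

Solutions with nearly minimal $\ell_\infty$-norm are called Kashin or democratic representations. Lyubarskii and Vershynin [16] and Studer et al. [24] design algorithms to compute them. The obstruction for linear methods in Section 4.1 is the classical trace argument for projection constants [12].

The weights in Section 5.2 are those of the separable quadratic surrogates used in tomography [9]. The collapse of gradient descent in Section 5.3 is analogous to the degeneracy of Laplacian learning [18], which $\ell_p$ penalties with large $p$ are known to repair [8]. Our error estimate there uses the Aubin–Nitsche duality idea from finite element theory [3].

# Chapter 3. Background

## 3.1 The Setting

Let $A\in\mathbb R^{n\times d}$, $n<d$, have full row rank and columns $\mathbf a_1,\dots,\mathbf a_d$, and let $\mathbf b\ne\mathbf 0$. Zero columns are discarded and their coefficients stay at zero. We write $\|\cdot\|$ for the Euclidean and spectral norms. The letters $c,C$ denote positive absolute constants that may change from line to line, and a subscript indicates dependence on a parameter.

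Adagrad minimizes $\frac12\|A\mathbf x-\mathbf b\|^2$ from $\mathbf x_0=\mathbf 0$. With $\mathbf u_k=A\mathbf x_k-\mathbf b$ and $\mathbf g_k=A^\top\mathbf u_k$, the update is

$$
h_k(i)=\Big(\epsilon+\sum_{l=0}^k g_l(i)^2\Big)^{1/2},\qquad x_{k+1}(i)=x_k(i)-\eta\,\frac{g_k(i)}{h_k(i)}. \tag{3.1}
$$

This is the usual form, with a constant $\epsilon\ge0$; the analysis in [22, Chapter 5] uses a growing one. Put $h_{-1}(i)=\sqrt\epsilon$. When $\epsilon=0$ we require $\mathbf a_i^\top\mathbf b\ne0$ for all $i$. The residuals satisfy

$$
\mathbf u_{k+1}=(I-M_k)\mathbf u_k,\qquad M_k=\eta\sum_{i}\frac{\mathbf a_i\mathbf a_i^\top}{h_k(i)},\qquad M_{k+1}\preceq M_k. \tag{3.2}
$$

We denote the limit of (3.1) by $\mathbf x^{ada}$ and the minimum $\ell_2$-norm solution by $\mathbf x^{gd}$.

**Definition 3.1.1** (Small Step Size)**.** Let $\theta=\eta\sqrt\epsilon/\|\mathbf b\|^2$. The step size is *small* if $\|M_0\|\le1$ and $d\theta\le1$.

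For given $A$, $\mathbf b$ and $\epsilon$, both conditions are explicit upper bounds on $\eta$. The first is a stability condition of the kind assumed in [22, Theorem 5.4.3].

## 3.2 Minimum $\ell_\infty$-Norm Solutions

Define $\mathrm{OPT}(\mathbf b)=\min\{\|\mathbf x\|_\infty:A\mathbf x=\mathbf b\}$ and

$$
\mu=\min_{\|\mathbf v\|=1}\|A^\top\mathbf v\|_1,\qquad \Lambda=\max_{\|\mathbf v\|=1}\|A^\top\mathbf v\|_1,\qquad \kappa=\frac\Lambda\mu,\qquad \rho=\frac{\|\mathbf b\|}{\mu}.
$$

Linear programming duality gives $\mathrm{OPT}(\mathbf b)=\max_{\mathbf v\neq\mathbf 0}\mathbf b^\top\mathbf v/\|A^\top\mathbf v\|_1$. Consequently

$$
\frac\rho\kappa\le\mathrm{OPT}(\mathbf b)\le\rho,\qquad \rho=\max_{\|\mathbf b'\|=\|\mathbf b\|}\mathrm{OPT}(\mathbf b'). \tag{3.3}
$$

**Fact 3.2.1.** *For any vectors $\mathbf v_l\in\mathbb R^n$, finite in number,*

$$
\sum_i\Big(\sum_l(\mathbf a_i^\top\mathbf v_l)^2\Big)^{1/2}\le\sqrt{\pi/2}\;\Lambda\Big(\sum_l\|\mathbf v_l\|^2\Big)^{1/2}.
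$$

*Proof.* With independent standard Gaussians $\xi_l$, the left side equals $\sqrt{\pi/2}\,\mathbb E\|A^\top\sum_l\xi_l\mathbf v_l\|_1$. Apply the definition of $\Lambda$ and Jensen's inequality. □

## 3.3 Two Facts on Random Data

**Fact 3.3.1.** *Let $\gamma\in(0,1)$ and $n\le\gamma d$, and let $A$ have independent standard Gaussian entries. With probability at least $1-4e^{-c_\gamma d}$,*

$$
\|A\|\le3\sqrt d,\qquad \mu\ge c_\gamma d,\qquad \kappa\le C_\gamma.
$$

This combines two known results. By Kashin's theorem, with probability at least $1-2e^{-c_\gamma d}$ every $\mathbf y$ in a uniformly random $n$-dimensional subspace of $\mathbb R^d$ satisfies $\|\mathbf y\|_1\ge c_\gamma\sqrt d\|\mathbf y\|$ (see [2, Section 5.5] and [10]). With probability at least $1-2e^{-t^2/2}$, the singular values of $A$ lie within $\sqrt n+t$ of $\sqrt d$ [5].

**Fact 3.3.2.** *If $\boldsymbol\xi$ is uniform on the unit sphere of $\mathbb R^n$ and $\|\mathbf v\|=1$, then $\mathbb P(|\boldsymbol\xi^\top\mathbf v|\le t)\le t\sqrt n$.*

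For $n\ge3$ the density of $\boldsymbol\xi^\top\mathbf v$ is at most $\sqrt{n/(2\pi)}$. The cases $n\le 2$ are checked directly.

# Chapter 4. Diffusion of Adagrad on Arbitrary Data

## 4.1 A Baseline: Solvers That Are Linear in the Labels

Gradient descent from the origin, with or without momentum and with any preconditioner that does not depend on $\mathbf b$, returns $B\mathbf b$ for some right inverse $B$ of $A$. All such solvers share a limitation.

**Lemma 4.1.1.** *If $AB=I$, then some column $\mathbf b=\mathbf a_i$ satisfies $\|B\mathbf b\|_\infty\ge\sqrt{2n/\pi}\;\rho/\kappa$.*

*Proof.* We have $\sum_i(B\mathbf a_i)(i)=\operatorname{tr}(BA)=n$. Fact 3.2.1, applied to the standard basis, gives $\sum_i\|\mathbf a_i\|\le\sqrt{\pi n/2}\,\Lambda$. Hence $(B\mathbf a_i)(i)\ge\sqrt{2n/\pi}\,\|\mathbf a_i\|/\Lambda$ for some $i$. □

Plain gradient descent can do worse. For the single row $A=(\sqrt d,1,\dots,1)$ we have $\kappa=1$, and yet $\|\mathbf x^{gd}\|_\infty\ge\frac12\sqrt d\,\rho$.

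## 4.2 Behaviour of the Residual

We need two estimates. The first shows that the residual decays on a time scale of $(\rho/\eta)^2$ iterations. The second shows that it cannot change much at the start of the run. Write

$$
E_k=\mathbf u_k^\top M_k\mathbf u_k=\eta\sum_i\frac{g_k(i)^2}{h_k(i)},\qquad\lambda=\frac{\eta^2}{2\rho^2}.
$$

Since $g_k(i)^2=h_k(i)^2-h_{k-1}(i)^2$,

$$
h_k(i)-h_{k-1}(i)\le\frac{g_k(i)^2}{h_k(i)}\le2\big(h_k(i)-h_{k-1}(i)\big). \tag{4.1}
$$

**Lemma 4.2.1.** *If the step size is small, then for all $k$,*

$$
\lambda I\preceq M_k\preceq I,\qquad\|\mathbf u_k\|\le(1-\lambda)^k\|\mathbf b\|,\qquad\sum_{l\ge k}E_l\le\|\mathbf u_k\|^2.
$$

*In particular $\lambda\le1$, and $\mathbf x_k$ converges to a solution of $A\mathbf x=\mathbf b$.*

*Proof.* By (3.2), $0\preceq M_k\preceq I$. Therefore

$$
\|\mathbf u_k\|^2-\|\mathbf u_{k+1}\|^2=\mathbf u_k^\top(2M_k-M_k^2)\mathbf u_k\ge E_k,
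$$

which proves the third claim. Summing (4.1) gives

$$
\eta\sum_ih_k(i)\le\eta d\sqrt\epsilon+\sum_{l\le k}E_l\le2\|\mathbf b\|^2. \tag{4.2}
$$

For any $\mathbf v$, Cauchy–Schwarz now yields

$$
\mathbf v^\top M_k\mathbf v\ge\frac{\eta\|A^\top\mathbf v\|_1^2}{\sum_ih_k(i)}\ge\frac{\eta^2\mu^2}{2\|\mathbf b\|^2}\|\mathbf v\|^2=\lambda\|\mathbf v\|^2.
$$

This proves the first two claims. The steps of coordinate $i$ are at most $\eta\|\mathbf a_i\|\|\mathbf u_k\|/h_0(i)$ in size, so they are summable. □

**Lemma 4.2.2.** *If the step size is small, then $\|\mathbf u_k-\mathbf u_0\|\le10\,(\eta\Lambda\|\mathbf b\|)^{1/2}k^{1/4}$ for all $k$.*

*Proof.* From $M_{k+1}\preceq M_k\preceq I$ we obtain

$$
E_{k+1}\le\mathbf u_k^\top(I-M_k)M_k(I-M_k)\mathbf u_k\le E_k-\|M_k\mathbf u_k\|^2=E_k-\|\mathbf u_{k+1}-\mathbf u_k\|^2. \tag{4.3}
$$

So $E_k$ is nonincreasing. By (4.1) and Fact 3.2.1,

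$$
(k+1)E_k\le\sum_{l\le k}E_l\le2\eta\sum_i\Big(\sum_{l\le k}g_l(i)^2\Big)^{1/2}\le\sqrt{2\pi}\,\eta\Lambda\|\mathbf b\|\sqrt{k+1}.
$$

On the block $2^q-1\le l\le2^{q+1}-2$, inequality (4.3) and Cauchy–Schwarz give

$$
\sum_l\|\mathbf u_{l+1}-\mathbf u_l\|\le(2^qE_{2^q-1})^{1/2}\le(2\pi)^{1/4}(\eta\Lambda\|\mathbf b\|)^{1/2}2^{q/4}.
$$

Sum over the blocks with $2^q\le k$, and use $(2\pi)^{1/4}/(1-2^{-1/4})<10$. □

## 4.3 Every Coordinate Travels a Short Distance

A coordinate can move only by multiplying its own accumulator. Indeed, if $y_k=|g_k(i)|/h_k(i)$, so that the step has length $\eta y_k$, then

$$
y_k^2=1-\frac{h_{k-1}(i)^2}{h_k(i)^2}\le\log\frac{h_k(i)^2}{h_{k-1}(i)^2}. \tag{4.4}
$$

Meanwhile (4.2) caps the sum of the accumulators. In this sense Adagrad runs a multiplicative weights scheme, like those that reduce $\ell_\infty$ problems to weighted least squares [4]. The next lemma converts bounds on squared steps into a bound on distance.

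**Lemma 4.3.1.** *Let $0<\lambda\le1$ and $L\ge1$. If $y_k\ge0$ and $\sum_{k\ge j}y_k^2\le\min\{3L,e^{2L-\lambda j}\}$ for all $j\ge0$, then $\sqrt{2\lambda}\sum_ky_k\le10L$.*

*Proof.* Cut the indices into blocks $q=0,1,\dots$ of length $\lceil2/\lambda\rceil\le3/\lambda$. By Cauchy–Schwarz, the first $\lceil L\rceil\le2L$ blocks together contribute at most $L\sqrt{18/\lambda}$. Each later block contributes at most $\sqrt{3/\lambda}\,e^{L-q}$. The total is at most

$$
\Big(\sqrt{18}\,L+\frac{\sqrt3}{1-e^{-1}}\Big)\lambda^{-1/2}\le7L\lambda^{-1/2},
$$

and $7\sqrt2<10$. □

We can now prove the main result.

**Theorem 4.3.2.** *Let $A$ have full row rank, let $\mathbf b\ne\mathbf 0$, and let the step size be small. Set*

$$
V_i=\sum_{k\ge0}|x_{k+1}(i)-x_k(i)|,\qquad\sigma_i=\frac{|\mathbf a_i^\top\mathbf b|}{\|\mathbf a_i\|\|\mathbf b\|}.
$$

*(a) If $\epsilon>0$, then*

$$
\sum_{i=1}^d\exp\Big(\frac{V_i}{10\rho}\Big)\le\frac5\theta,\qquad\text{and hence}\qquad\max_iV_i\le10\rho\log\frac5\theta.
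$$

*(b) For every $\epsilon\ge0$ and every $i$ with $\sigma_i>0$,*

$$
V_i\le75\,\rho\log\frac{e\kappa}{\sigma_i}.
$$

*Proof.* Replace $(A,\mathbf b,\eta,\epsilon)$ by $\big(A/\mu,\ \mathbf b/\|\mathbf b\|,\ \eta/\rho,\ \epsilon/(\mu\|\mathbf b\|)^2\big)$. This divides the iterates by $\rho$ and preserves $M_k$, $\theta$, $\kappa$ and $\sigma_i$. We may thus assume $\mu=\|\mathbf b\|=\rho=1$. Then $\Lambda=\kappa$, $\theta=\eta\sqrt\epsilon$ and $\eta=\sqrt{2\lambda}\le\sqrt2$. For a fixed coordinate define $y_k$ as in (4.4), so that $V_i=\eta\sum_ky_k$.

*(a)* Put $q_i=\eta\sum_ke^{\lambda k}g_k(i)^2/h_k(i)$. Lemma 4.2.1 gives $\sum_{k\ge j}E_k\le e^{-2\lambda j}$. Summing by parts,

$$
\sum_iq_i=\sum_ke^{\lambda k}E_k\le1+\sum_{j\ge1}\big(e^{\lambda j}-e^{\lambda(j-1)}\big)e^{-2\lambda j}\le2.
$$

Let $L_i=\log(e+q_i/\theta)$. By (4.1), $h_k(i)/\sqrt\epsilon\le1+q_i/\theta$ for all $k$, so (4.4) gives $\sum_ky_k^2\le2L_i$. Since $h_k(i)\ge\sqrt\epsilon$, we also have

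$$
\sum_{k\ge j}y_k^2\le e^{-\lambda j}q_i/\theta\le e^{2L_i-\lambda j}.
$$

Lemma 4.3.1 gives $V_i\le10L_i$. Therefore $\sum_ie^{V_i/10}\le ed+2/\theta\le5/\theta$.

*(b)* Write $a=\|\mathbf a_i\|$ and $\sigma=\sigma_i$, and put

$$
N=\frac{\sigma^4}{20^4\eta^2\kappa^2},\qquad m=\lfloor N\rfloor+1.
$$

For $k<m$, Lemma 4.2.2 gives $\|\mathbf u_k-\mathbf u_0\|\le\sigma/2$. As $|g_0(i)|=a\sigma$, it follows that

$$
a\sigma/2\le|g_k(i)|\le3a\sigma/2\qquad(k<m).
$$

Thus $y_k\le3/\sqrt{k+1}$ for $k<m$. Together with $y_0\le1$, this gives

$$
\eta\sum_{k<m}y_k\le\eta(1+6\sqrt N)\le2.
$$

These early steps also make the accumulator large. With $L=\log(1132\,\kappa/\sigma^3)$,

$$
h_{m-1}(i)^2\ge\frac{Na^2\sigma^2}{4}=\frac{a^2\sigma^6}{8\cdot20^4\lambda\kappa^2}\ge\frac{a^2}{\lambda}e^{-2L}.
$$

On the other hand, Lemma 4.2.1 gives $\sum_{k\ge m+j}g_k(i)^2\le a^2e^{-2\lambda j}/\lambda$. Hence $\sum_{k\ge m+j}y_k^2\le e^{2L-\lambda j}$, and (4.4) gives

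$$
\sum_{k\ge m}y_k^2\le\log(1+e^{2L})\le3L.
$$

Applying Lemma 4.3.1 to $(y_{m+k})_{k\ge0}$, we get $V_i\le2+10L\le75\log(e\kappa/\sigma)$. □

Since $\mathbf x_0=\mathbf 0$, these bounds apply to every iterate and to $\mathbf x^{ada}$. By (3.3), no solver can guarantee less than $\rho$ over all labels of the same length. Part (b) holds uniformly as $\eta$ and $\epsilon$ tend to zero, and it is unaffected by the length of the column except through $\rho$ and $\kappa$. A weight can far exceed $\rho\log(e\kappa)$ only if its feature is almost exactly orthogonal to the labels.

## 4.4 Adagrad Approximates the Minimum $\ell_\infty$-Norm

**Corollary 4.4.1.** *Let $A$ be any matrix of full row rank.*

*(a) For every $\mathbf b\neq\mathbf 0$, every $\epsilon>0$ and every small step size,*

$$
\|\mathbf x^{ada}\|_\infty\le10\,\kappa\log(5/\theta)\cdot\mathrm{OPT}(\mathbf b).
$$

*(b) Let $\mathbf b$ be standard Gaussian and $\delta\in(0,1)$. With probability at least $1-\delta$, for every $\epsilon\ge0$ and every small step size,*

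$$
\|\mathbf x^{ada}\|_\infty\le75\min\Big\{\kappa,\frac{2\sqrt n}{\delta}\Big\}\log\frac{2e\kappa d\sqrt n}{\delta}\cdot\mathrm{OPT}(\mathbf b).
$$

*Proof.* Part (a) follows from Theorem 4.3.2(a) and (3.3). For (b), let the unit vector $\mathbf v$ attain $\mu$. By Fact 3.3.2, with probability at least $1-\delta$ every $\sigma_i$ is at least $\delta/(2d\sqrt n)$ and $|\mathbf b^\top\mathbf v|\ge\delta\|\mathbf b\|/(2\sqrt n)$. By duality, the last inequality gives $\mathrm{OPT}(\mathbf b)\ge\delta\rho/(2\sqrt n)$. Now use Theorem 4.3.2(b) and (3.3). □

**Corollary 4.4.2.** *On the event of Fact 3.3.1, the following hold.*

*(a) For all $\mathbf b\neq\mathbf 0$ simultaneously, Adagrad with $\epsilon=\|\mathbf b\|^2$ and $\eta=\|\mathbf b\|/(9d)$ satisfies*

$$
\|\mathbf x^{ada}\|_\infty\le C_\gamma\log d\cdot\mathrm{OPT}(\mathbf b).
$$

*Moreover, for each $t>0$, at most a fraction $45e^{-t/10}$ of its coordinates exceed $t\rho$ in absolute value.*

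*(b) For every right inverse $B$ of $A$, some $\mathbf b\ne\mathbf 0$ has $\|B\mathbf b\|_\infty\ge c_\gamma\sqrt n\cdot\mathrm{OPT}(\mathbf b)$.*

*Proof.* In (a) we have $\|M_0\|\le\eta\|A\|^2/\sqrt\epsilon\le1$ and $\theta=1/(9d)$. Apply Theorem 4.3.2(a), (3.3) and Markov's inequality. Part (b) follows from Lemma 4.1.1. □

So Adagrad computes Kashin representations of logarithmic level. Rambidis [22, Section 5.5] asks whether the learned preconditioner steers the run towards a small $\ell_\infty$-norm. The corollary shows that it does, and that for $n\gg\log^2d$ no preconditioner chosen without the labels can do as well on all of them.

## 4.5 The Bounds Are Attained

By (4.4), a coordinate keeps moving at a constant speed while its gradient grows geometrically. We now arrange for this to happen over a long period, even though the residual decays geometrically throughout.

**Theorem 4.5.1.** *There are absolute constants $c,\theta_0>0$ with the following property. Let $\eta,\epsilon>0$ satisfy $\theta:=\eta\sqrt\epsilon\le\theta_0$, and let $1\le K\le\min\{1/(2\eta),\theta^{-1/5}\}$. Then there is a system with $\|\mathbf b\|=1$ and $K\le\kappa\le16K$ for which the step size is small, and a coordinate $i$ with $\sigma_i\ge\theta$, such that*

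$$
x^{ada}(i)\ge c\,\rho\log\frac1\theta\ge cK\log\frac1\theta\cdot\mathrm{OPT}(\mathbf b).
$$

*Proof.* Let $N=\lfloor c_0\log(1/\theta)\rfloor$. The constants $C$ below do not depend on $c_0$. We choose $c_0$ so that every factor $C^N$ that appears is at most $\theta^{-1/4}$, and then take $\theta_0$ sufficiently small.

*The system.* For $0\le j\le N$ put

$$
s_j=\frac14\Big(1+\frac jN\Big),\qquad\lambda_j=\frac{1-e^{-\eta^2s_j}}{\eta^2}\in\Big[\frac15,\frac12\Big].
$$

Choose a multiple $m$ of $2^{N+1}$ with $\frac14\le m\theta\le\frac12$. Let $B\in\mathbb R^{(N+1)\times m}$ have the columns $\big(\pm\sqrt{\theta\lambda_j/m}\big)_{j=0}^N$, with every sign pattern occurring equally often. Then $BB^\top=\theta\operatorname{diag}(\lambda_j)$. Khintchine's inequality, $\|\mathbf z\|/\sqrt3\le\mathbb E|\sum_j\pm z_j|\le\|\mathbf z\|$, gives

$$
\|\mathbf v\|/8\le\|B^\top\mathbf v\|_1\le\|\mathbf v\|/2.
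$$

Define

$$
\psi(t)=\sum_{j=0}^N(-1)^j\binom Nje^{-s_jt}=e^{-t/4}\big(1-e^{-t/(4N)}\big)^N.
$$

This function is nonnegative for $t\ge0$, and $\psi(N)\ge6^{-N}$. On $(0,2N]$,

$$
(\log\psi)'(t)=\frac14\Big(\frac1{e^{t/(4N)}-1}-1\Big)\ge\frac18. \tag{4.5}
$$

Put $\tau=\theta^{1/4}$, and let $\mathbf e_0$ be the coordinate vector for $j=0$. Set

$$
\mathbf a=\frac{\theta}{\tau\psi(N)}\Big((-1)^j\binom Nj\Big)_{j=0}^N,\qquad\mathbf b'=\tau(\mathbf 1+\sqrt\theta\,\mathbf e_0),
$$

$$
A=\begin{pmatrix}K&0&0\\0&B&\mathbf a\end{pmatrix},\qquad\mathbf b=\begin{pmatrix}\sqrt{1-\|\mathbf b'\|^2}\\\mathbf b'\end{pmatrix}.
$$

Let $i$ be the last coordinate.

*Its parameters.* We have $\|\mathbf a\|\le12^N\theta^{3/4}\le\frac12$ and $\|\mathbf b'\|\le2\tau\sqrt{N+1}\le\theta^{1/5}\le1/K$. It follows that $\frac18\le\mu\le1$ and $K\le\Lambda\le2K$. Thus $K\le\kappa\le16K$ and $1\le\rho\le8$. Solving the two blocks separately gives

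$$
\mathrm{OPT}(\mathbf b)\le\max\{1/K,\|\mathbf b'\|/\mu\}\le\rho/K.
$$

Since $\mathbf a^\top\mathbf 1=0$, we also have $\sigma_i\ge2^{-N}\tau\sqrt\theta\ge\theta$.

Next, $d\theta=(m+2)\theta\le1$. The first block of $M_0$ is at most $2\eta K\le1$. The second has norm at most $\eta^2(\frac12+\|\mathbf a\|^2/\theta)\le1$. So the step size is small, and Lemma 4.2.1 gives $M_k\succeq(\eta^2/128)I$.

*The second block is almost linear.* Let $\mathbf v_k$ and $M_k'$ be the second blocks of $\mathbf u_k$ and $M_k$. Put $t_k=k\eta^2$ and

$$
\bar M=\frac{\eta}{\sqrt\epsilon}BB^\top=\eta^2\operatorname{diag}(\lambda_j),\qquad\bar{\mathbf v}_k=-\tau(I-\bar M)^k\mathbf 1=-\tau\big(e^{-s_jt_k}\big)_j.
$$

Each column of $B$ has squared length at most $2(N+1)\theta^2$, and $\sum_k\|\mathbf v_k\|^2\le128\|\mathbf b'\|^2/\eta^2$. Its accumulator therefore satisfies $1\le h_k^2/\epsilon\le1+CN^2\sqrt\theta$. The column $\mathbf a$ contributes at most $\eta^2\|\mathbf a\|^2/\theta$ to $M_k'$ in norm. Hence

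$$
\|M_k'-\bar M\|\le C^N\sqrt\theta\,\eta^2\qquad\text{for all }k.
$$

Both $I-M_k'$ and $I-\bar M$ have norm at most $1-\eta^2/128$. Unrolling

$$
\mathbf v_{k+1}-\bar{\mathbf v}_{k+1}=(I-M_k')(\mathbf v_k-\bar{\mathbf v}_k)+(\bar M-M_k')\bar{\mathbf v}_k
$$

from $\|\mathbf v_0-\bar{\mathbf v}_0\|=\tau\sqrt\theta$, we obtain

$$
\|\mathbf v_k-\bar{\mathbf v}_k\|\le C^N\tau\sqrt\theta\,e^{-t_k/256}. \tag{4.6}
$$

*The last coordinate moves far.* Put $z_k=-\mathbf a^\top\mathbf v_k/\theta$. Then (3.1) reads

$$
x_{k+1}(i)-x_k(i)=\frac{\eta^2z_k}{\big(1+\eta^2\sum_{l\le k}z_l^2\big)^{1/2}}. \tag{4.7}
$$

By (4.6), $z_k=\bar z_k+e_k$, where

$$
\bar z_k=\psi(t_k)/\psi(N)\ge0,\qquad|e_k|\le C^N\sqrt\theta\,e^{-t_k/256}.
$$

In particular $|e_k|\le\frac12$ and $\eta^2\sum_k|e_k|\le1$.

Suppose $N\le t_k\le2N$. By (4.5), $\bar z_k\ge1$ and

$$
\eta^2\sum_{l\le k}\bar z_l^2\le\frac{\eta^2\bar z_k^2}{1-e^{-\eta^2/4}}\le5\bar z_k^2.
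$$

The denominator in (4.7) is then at most $2+\sqrt5\,\bar z_k\le5\bar z_k$, and $z_k\ge\bar z_k/2$. So each such step is at least $\eta^2/10$, and there are at least $N/\eta^2-1$ of them. Every other step is at least $-\eta^2|e_k|$. Therefore

$$
x^{ada}(i)\ge\frac{N-1}{10}-1\ge c\,\rho\log\frac1\theta.\qquad\square
$$

In this example $\log(e\kappa/\sigma_i)\le C\log(1/\theta)$. Both parts of Theorem 4.3.2 are thus attained up to a constant, and so is the product $\kappa\log(5/\theta)$ in Corollary 4.4.1(a).

# Chapter 5. Generalization of the Adagrad Solution

## 5.1 Diffusion Prevents the Learning of Sparse Teachers

Let $A$ be standard Gaussian and $\mathbf b=A\boldsymbol\beta$ for a fixed unit vector $\boldsymbol\beta$. The expected squared error on a fresh Gaussian row is $R(\mathbf x)=\|\mathbf x-\boldsymbol\beta\|^2$, and the zero predictor has $R=1$. Recall the local-sparsity metric $\mathrm{LSM}(\mathbf x)=\|\mathbf x\|/\|\mathbf x\|_1$ of [22].

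**Theorem 5.1.1.** *Let $2\le n\le\gamma d$ with $\gamma<1$, and put*

$$
\Delta=\frac{\log n}{\sqrt n\,\mathrm{LSM}(\boldsymbol\beta)}.
$$

*With probability at least $1-C_\gamma/n$, for every $\epsilon\ge0$ and every small step size,*

$$
R(\mathbf x^{gd})\le1-(1-C_\gamma\Delta)\frac nd,\qquad R(\mathbf x^{ada})\ge1+(1-C_\gamma\Delta)\frac nd,
$$

*and every Adagrad iterate satisfies $R(\mathbf x_k)\ge1-C_\gamma\Delta\,n/d$.*

*Proof.* Write $\mathbf a_i=\beta_i\mathbf b+\sqrt{1-\beta_i^2}\,\boldsymbol\xi$, with $\boldsymbol\xi$ standard Gaussian and independent of $\mathbf b$. Given $\mathbf b$, the first term only shifts the component of $\mathbf a_i$ along $\mathbf b$. Shifting a centred Gaussian makes its absolute value stochastically larger [1]. Hence Fact 3.3.2 gives $\mathbb P(\sigma_i\le t)\le t\sqrt n$.

It follows that $Y_i=\max\{0,-\log(\sqrt n\,\sigma_i)\}$ satisfies $\mathbb Ee^{Y_i/2}\le2$. By convexity, so does $Y=\sum_i|\beta_i|Y_i/\|\boldsymbol\beta\|_1$. Thus $Y\le2\log n$ with probability at least $1-2/n$.

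Intersect this event with that of Fact 3.3.1 and with $\{\|\mathbf b\|\le2\sqrt n\}$. There $\rho\le C_\gamma\sqrt n/d$, and Theorem 4.3.2(b) gives

$$
\sup_k|\boldsymbol\beta^\top\mathbf x_k|\le75\rho\|\boldsymbol\beta\|_1\log(e\kappa n^{5/2})\le C_\gamma\Delta\frac nd.
$$

Since $R(\mathbf x)=1-2\boldsymbol\beta^\top\mathbf x+\|\mathbf x\|^2$, this proves the claim about the iterates.

The vector $\mathbf x^{gd}$ is the projection of $\boldsymbol\beta$ onto a uniformly random $n$-dimensional subspace, so $R(\mathbf x^{gd})=1-\|\mathbf x^{gd}\|^2$. Chi-square concentration gives $\|\mathbf x^{gd}\|^2\ge(1-C\sqrt{\log n/n})\,n/d$ with probability at least $1-C/n$. Finally, $\|\mathbf x^{ada}\|\ge\|\mathbf x^{gd}\|$ and $\Delta\ge\log n/\sqrt n$. □

If $\boldsymbol\beta$ has $o(n/\log^2n)$ nonzero entries, then $\Delta\to0$. With $n=0.99\,d$, for example, the risk of gradient descent is at most $0.01+o(1)$, while that of small-step Adagrad is at least $1.99-o(1)$. Early stopping cannot bring the latter below $1-o(1)$.

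## 5.2 An Explicit Limit for Nonnegative Data

In spike interpolation, a fixed step size stops being small as the number of features grows. For nonnegative data, however, the large-step limit can be identified. The first two steps almost cancel, and they leave behind an almost fixed preconditioner.

Let $A$ have nonnegative entries, and put

$$
\mathbf p=A\mathbf 1,\qquad\mathbf w=A^\top\mathbf p,\qquad W=\operatorname{diag}(\mathbf w),\qquad M=AW^{-1}A^\top.
$$

The solution of $A\mathbf x=\mathbf b$ that minimizes $\mathbf x^\top W\mathbf x$ is $\mathbf x^W=W^{-1}A^\top M^{-1}\mathbf b$. Write $p_*=\min_jp_j$, $\nu=\|\mathbf p\|/p_*$ and $\lambda_*=\lambda_{\min}(M)$.

**Lemma 5.2.1.** *Suppose $A$ is entrywise nonnegative, $\mathbf b$ is entrywise positive, and $\epsilon=0$. If $\eta\ge4\nu\|\mathbf b\|/(\lambda_*p_*)$, then Adagrad converges to a solution and*

$$
\|\mathbf x^{ada}-\mathbf x^W\|_\infty\le\frac{40\,\nu\|\mathbf b\|^2}{\eta\,\lambda_*^3\,p_*^2}.
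$$

*Proof.* Inequalities between vectors are entrywise. Cauchy–Schwarz in each row gives $\|A\mathbf x\|^2\le\mathbf x^\top W\mathbf x$, so $M\preceq I$. Nonnegativity also gives

$$
|A^\top\mathbf v|\le\frac{\|\mathbf v\|}{p_*}\,\mathbf w\qquad\text{for all }\mathbf v. \tag{5.1}
$$

Put $\tau=\|\mathbf b\|/(\eta p_*)$, so that $\tau\le\lambda_*/(4\nu)\le\frac14$.

Every entry of $\mathbf g_0$ is negative. Hence $\mathbf x_1=\eta\mathbf 1$ and $\mathbf g_1=\eta\mathbf w-|\mathbf g_0|$. By (5.1), $|\mathbf g_0|\le\tau\eta\mathbf w$, and therefore

$$
(1-\tau)\eta\mathbf w\le\mathbf g_1\le\mathbf h_1\le\eta\mathbf w.
$$

It follows that

$$
0\le x_2(i)=\eta\Big(1-\frac{g_1(i)}{h_1(i)}\Big)\le\eta\frac{g_0(i)^2}{h_1(i)^2}\le4\eta\tau^2.
$$

In particular $\|\mathbf u_2\|\le(1+4\tau\nu)\|\mathbf b\|\le2\|\mathbf b\|$.

We show by induction that $\mathbf h_k\le2\eta\mathbf w$. Suppose this holds for $2\le l<k$. For those $l$ we have $M/2\preceq M_l\preceq\frac43I$, so $\|I-M_l\|\le1-\lambda_*/2$. Thus $\sum_{l=2}^k\|\mathbf u_l\|\le4\|\mathbf b\|/\lambda_*$, and (5.1) gives

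$$
\mathbf h_k\le\mathbf h_1+\sum_{l=2}^k|\mathbf g_l|\le(1+4\tau/\lambda_*)\,\eta\mathbf w\le2\eta\mathbf w.
$$

This closes the induction and proves convergence to a solution. It also shows that $|\eta w_i/h_k(i)-1|\le4\tau/\lambda_*$ for $k\ge2$. Summing the updates, with $\mathbf y=-\sum_{k\ge2}\mathbf u_k$, we get

$$
\mathbf x^{ada}=W^{-1}A^\top\mathbf y+\mathbf e,\qquad\|\mathbf e\|_\infty\le4\eta\tau^2+\frac{16\eta\tau^2}{\lambda_*^2}\le\frac{20\eta\tau^2}{\lambda_*^2}.
$$

Since $A\mathbf x^{ada}=\mathbf b$, we have $\mathbf x^{ada}-\mathbf x^W=\mathbf e-W^{-1}A^\top M^{-1}A\mathbf e$. By (5.1), its $\ell_\infty$-norm is at most $(1+\nu/\lambda_*)\|\mathbf e\|_\infty\le2\nu\|\mathbf e\|_\infty/\lambda_*$. □

## 5.3 Adagrad Interpolates Near-Optimally with Spikes

We use the features of [22, Section 6.2], placed on the circle $\mathbb T=\mathbb R/\mathbb Z$ to avoid boundary effects. For $\omega=(\alpha,\zeta)$ let

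$$
\phi_\omega(r)=\max\Big\{0,\frac{\alpha-|r-\zeta|}{\alpha^2}\Big\},\qquad\text{so that}\qquad\int\phi_\omega=1,\quad\|\phi_\omega\|_{L^2}^2=\frac2{3\alpha}.
$$

The width $\alpha$ is uniform on $(0,\frac1{10})$, and the centre $\zeta$ is independent and uniform on $\mathbb T$. In this section $\mathbb E$ denotes expectation over $\omega$ only.

Given sample points $r_1,\dots,r_n$, a positive target $F$ and independent features $\omega_1,\omega_2,\dots$, set $A_{ji}=\phi_{\omega_i}(r_j)$ and $b_j=F(r_j)$. A coefficient vector defines the predictor $F_{\mathbf x}=\sum_{i\le d}x(i)\phi_{\omega_i}$. Put

$$
m(\omega)=\frac1n\sum_j\phi_\omega(r_j).
$$

**Lemma 5.3.1.** *Fix $n\ge5$ points with minimum separation $s>0$. Let $\epsilon=0$ and fix any $\eta>0$. Almost surely, as $d\to\infty$,*

$$
F_{\mathbf x^{gd}}\to0\qquad\text{and}\qquad F_{\mathbf x^{ada}}\to F_n:=\mathbb E[X(\omega)\phi_\omega]\qquad\text{in }L^2(\mathbb T).
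$$

*Here $X=\sum_jy_j\phi_\omega(r_j)/(nm)$ where $m>0$, and $X=0$ elsewhere, for a vector $\mathbf y$ that is linear in $\mathbf b$ and independent of $\eta$. Moreover $F_n(r_j)=b_j$ and $\sup|X|\le\|\mathbf b\|/(5s)$.*

*Proof.* Let $\boldsymbol\phi=(\phi_\omega(r_j))_j$. By the strong law, $p_j/d\to1$ for each $j$. Hence $w_i=(1+o(1))\,nd\,m(\omega_i)$ uniformly in $i$, and

$$
M\to M_\infty=\mathbb E\Big[\frac{\boldsymbol\phi\boldsymbol\phi^\top}{nm};\ m>0\Big].
$$

A spike with $\alpha<s/2$ touches at most one sample point. These spikes have probability $5s$, and they show that $M_\infty\succeq5sI$.

Lemma 5.2.1 therefore applies for all large $d$, with error $O(d^{-2})$. Taking $\mathbf y=M_\infty^{-1}\mathbf b$, we get $\max_{i\le d}|d\,x^{ada}(i)-X(\omega_i)|\to0$. Since $\mathbb E\|\phi_\omega\|_{L^2}<\infty$, the strong law in $L^2(\mathbb T)$ gives the Adagrad limit. We have $F_n(r_j)=(M_\infty\mathbf y)_j=b_j$. Also $|X|\le\|\mathbf y\|\le\|\mathbf b\|/(5s)$, because $X$ is either zero or an average of the $y_j$.

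For gradient descent, the same spikes satisfy $\mathbb E[\phi_\omega(r_j)^2;\alpha<s/2]=\infty$. Hence $\lambda_{\min}(AA^\top/d)\to\infty$, and $\mathbf z=(AA^\top/d)^{-1}\mathbf b\to\mathbf 0$. As $\mathbf x^{gd}=A^\top\mathbf z/d$,

$$
\|F_{\mathbf x^{gd}}\|_{L^2}\le\sum_j|z_j|\cdot\frac1d\sum_i\phi_{\omega_i}(r_j)\|\phi_{\omega_i}\|_{L^2}.
$$

Each average on the right tends to $\mathbb E\|\phi_\omega\|_{L^2}<\infty$, so the bound tends to zero. □

It remains to bound the error of $F_n$. Let $\|F\|_{H^1}^2=\|F\|_{L^2}^2+\|F'\|_{L^2}^2$, which is finite for every Lipschitz $F$.

**Theorem 5.3.2.** *Let $F\in H^1(\mathbb T)$ be positive, let $r_1,\dots,r_n$ be independent and uniform with $n\ge C$, and let $\delta\in(0,1)$. Run Adagrad with $\epsilon=0$ and any fixed $\eta>0$. With probability at least $1-\delta-2/n$,*

$$
\lim_{d\to\infty}\|F_{\mathbf x^{ada}}-F\|_{L^2}\le\frac{C\|F\|_{H^1}\log^{5/2}n}{\sqrt\delta\;n},\qquad\lim_{d\to\infty}\|F_{\mathbf x^{gd}}-F\|_{L^2}=\|F\|_{L^2}.
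$$

*Proof.* By Lemma 5.3.1 we only need to bound $F_n-F$. By linearity we may take $\|F\|_{H^1}=1$.

*A representation of the target.* The $k$-th Fourier coefficient of $\phi_{(\alpha,0)}$ is $(\sin(\pi k\alpha)/(\pi k\alpha))^2$. The mean over $\alpha$ of its square is at least $c/(1+|k|)$. Divide each Fourier coefficient of $F$ by this mean. This produces a function $\Phi$ with $\|\Phi\|_{L^2}\le C$ such that

$$
F=\mathbb E[X^*\phi_\omega],\qquad\text{where }X^*(\omega)=\int\phi_\omega\Phi.
$$

For each $\alpha$ we have $\|X^*(\alpha,\cdot)\|_{L^2}\le C$. The contribution of width $\alpha$ is thus continuous and bounded by $C\alpha^{-1/2}$, so the representation holds pointwise.

*A good event.* Divide $\mathbb T$ into $\lfloor n/(24\log n)\rfloor$ arcs of equal length $\ell\le C\log n/n$. By the Chernoff and union bounds, with probability at least $1-2/n$ every arc holds between $n\ell/2$ and $2n\ell$ sample points, and $s\ge n^{-3}$. Then $\sup|X|\le Cn^{7/2}$.

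Call a spike *wide* if $\alpha\ge4\ell$ and *narrow* otherwise. Narrow spikes have probability $40\ell$. A wide spike is at least $1/(2\alpha)$ on at least $n\alpha/4$ sample points, so it has $m\ge\frac18$.

Over the sample, $m(\omega)$ has mean $1$ and variance at most $1/(n\alpha)$. Since $X^*$ does not depend on the sample, Markov's inequality shows that, outside a further event of probability $\delta$,

$$
Q:=\mathbb E[(m-1)^2X^{*2};\text{wide}]+\mathbb E[mX^{*2};\text{narrow}]\le C\ell/\delta.
$$

Put $Z=X-X^*$ and $S^2=\mathbb E[mZ^2]$, which is finite on this event. Split $F_n-F=\mathbb E[Z\phi_\omega]$ into its wide part $e_1$ and its narrow part $e_2$.

*The wide part.* At the sample points $e_1=-e_2$, and Cauchy–Schwarz gives $e_2(r_j)^2\le40\ell\,\mathbb E[\phi_\omega(r_j)Z^2]$. Hence

$$
\frac1n\sum_je_1(r_j)^2\le40\ell S^2.
$$

We have $\|\phi_\omega'\|_{L^1}=2/\alpha$ and $\mathbb E[Z^2;\text{wide}]\le8S^2$. Young's inequality and Cauchy–Schwarz give

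$$
\|e_1'\|_{L^2}^2\le\mathbb E[4\alpha^{-2};\text{wide}]\cdot8S^2\le CS^2/\ell.
$$

If $r$ and $r_j$ lie in the same arc $I$, then $e_1(r)^2\le2e_1(r_j)^2+2\ell\int_I(e_1')^2$. Average over the sample points of $I$, integrate over $r\in I$, and sum over the arcs. This gives

$$
\|e_1\|_{L^2}^2\le\frac4n\sum_je_1(r_j)^2+2\ell^2\|e_1'\|_{L^2}^2\le C\ell S^2. \tag{5.2}
$$

*Duality.* Since $F_n$ interpolates, $\mathbb E[mXZ]=\frac1n\sum_jy_j(F_n-F)(r_j)=0$. Therefore

$$
S^2=-\mathbb E[mX^*Z]=-\int\Phi e_1-\mathbb E[(m-1)X^*Z;\text{wide}]-\mathbb E[mX^*Z;\text{narrow}].
$$

By (5.2) and Cauchy–Schwarz, the right side is at most $C(\sqrt\ell+\sqrt Q)S$. Thus $S^2\le C\ell/\delta$, and

$$
\|e_1\|_{L^2}\le C\ell/\sqrt\delta,\qquad\mathbb E[mX^2;\text{narrow}]\le2S^2+2Q\le C\ell/\delta. \tag{5.3}
$$

*The narrow part.* Young's inequality gives $\|\mathbb E[X^*\phi_\omega;\text{narrow}]\|_{L^2}\le C\ell$. For the term with $X$ we must control spikes that barely touch the sample.

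Fix $r$, a width $\alpha<4\ell$, and $t>0$. If $\phi_\omega(r)>0$ and $0<m\le t$, then some $r_j$ within $8\ell$ of $r$ has $0<\phi_\omega(r_j)\le nt$. There are at most $Cn\ell$ such sample points, and each confines $\zeta$ to a set of measure at most $2nt\alpha^2$. Since $\phi_\omega\le1/\alpha$,

$$
\mathbb E[\phi_\omega(r);\text{narrow},\,0<m\le t]\le C\ell(n\ell)^2t. \tag{5.4}
$$

Sum (5.4) over dyadic ranges of $m$ between $n^{-4}$ and $1$. The range $m>1$ contributes at most $40\ell$, so

$$
\mathbb E[\phi_\omega(r)/m;\text{narrow},\,m>n^{-4}]\le C\ell\log^3n.
$$

On $\{m\le n^{-4}\}$ use (5.4) and $\sup|X|\le Cn^{7/2}$, recalling that $X=0$ when $m=0$. On the complement use Cauchy–Schwarz. We obtain

$$
\big|\mathbb E[X\phi_\omega(r);\text{narrow}]\big|\le C\ell+\Big(C\ell\log^3n\cdot\mathbb E[mX^2\phi_\omega(r);\text{narrow}]\Big)^{1/2}.
$$

Square, integrate over $r$, and apply (5.3). This gives $\|e_2\|_{L^2}\le C\ell\log^{3/2}n/\sqrt\delta$. Adding the bound on $e_1$ and using $\ell\le C\log n/n$ finishes the argument. □

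The rate is optimal up to the logarithm, by the standard bump argument [19]. Divide $\mathbb T$ into $2n$ equal arcs, and add to the constant $1$ a tent of height $1/(4n)$ with a random sign on each arc. The result is positive and $1$-Lipschitz. At least $n$ of the signs are unobserved, so every estimator has expected $L^2$ error at least $c/n$.

# Chapter 6. Conclusion

We showed that the diffusion observed in [22] reflects a bound valid for every underdetermined system of full row rank. Small-step Adagrad stays within a logarithmic factor of the minimax $\ell_\infty$ level (Theorem 4.3.2). For $\epsilon>0$, its approximation ratio for the minimum $\ell_\infty$-norm problem is at most $10\kappa\log(5/\theta)$, and this order is attained in the parameter range of Theorem 4.5.1. The same bias prevents small-step Adagrad from learning sparse teachers from Gaussian data (Theorem 5.1.1). With a fixed step size and $\epsilon=0$, at infinite width, Adagrad interpolates positive $H^1$ targets on the circle near-optimally with spikes, while the gradient descent interpolant vanishes (Theorem 5.3.2).

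Several questions remain. Our lower bound uses $\epsilon>0$, and we do not know whether the logarithm in Theorem 4.3.2(b) is sharp at $\epsilon=0$. For Gaussian matrices with independent labels the true ratio may be well below our worst-case bound, which does not separate Adagrad from gradient descent in that case. The spike theorem does not cover finite widths, small step sizes or targets that change sign. Stochastic Adagrad and Adam also need new ideas, since the proof of (4.2) uses both full gradients and an accumulator that never forgets.
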